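# Synchronous three-state versus sequential five-state Ising neural networks with variable dilution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the synchronously updated three-state Ising network has the thermodynamics of some sequentially updated network. Let $\alpha$ be the loading, $c$ the connectivity, $\alpha J_0$ the self-coupling, and $\Lambda=\alpha c+2\sqrt{\alpha(1-c)}$. Suppose that $\alpha J_0>\Lambda$ or $T>2\Lambda$, and that the number of connections per neuron grows faster than $\ln^2N$. We prove that the synchronous free energy is then an explicit one-parameter transform of that of a sequential five-state network with the same synapses at temperature $T/2$. Replica symmetry is not assumed, and the identity also holds at prescribed retrieval overlap. Under the same conditions we prove the no-cycle ansatz of the replica theory, and we map the binary Little model onto the sequential three-state network.

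## 1 Introduction

The equilibrium properties of an attractor neural network can depend on the order in which its neurons are updated. For finitely many Hebbian patterns the dependence is trivial: the synchronous free energy is twice the sequential one [2]. At finite loading this relation is lost, already in the replica-symmetric theory of binary neurons [3]. Synchronous updating also allows cycles of period two [4,5].

Bollé, Erichsen and Verbeiren [1] compared the two rules for the three-state Ising network with variable dilution and self-coupling. They found phase diagrams that are close but in general different. Their calculation assumes replica symmetry, and it assumes that two successive configurations have the same order parameters (the no-cycle ansatz).

Rigorous free energies have recently been obtained for Gaussian vector spin glasses with non-convex covariance [6], in terms of matrix-valued paths, and for the sequential, fully connected, binary Hopfield model [7]. These theorems do not cover the synchronous Hebbian network with $c>0$. Its Hamiltonian is not Gaussian, and it contains the Hebb matrix with both signs.

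The comparisons in [1–4] keep the set of neuron states fixed. Here we ask whether a *different* sequential network reproduces the synchronous one exactly. When $\alpha J_0>\Lambda$ or $T>2\Lambda$, and the number of connections per neuron grows faster than $\ln^2N$, the answer is yes:

$$f_{\rm syn}=\min_x\Big\{2f_5(\kappa(x))+\tfrac T2\,\Gamma(x)\Big\}+o(1).$$

Here $f_5$ is the free energy of a sequential five-state network at temperature $T/2$, the parameter $\kappa$ enters only its single-neuron potential, and $\kappa(x)$ and $\Gamma(x)$ are elementary functions. For the fully connected network the identity holds at all $T>0$ when $J_0\ge1$, and for every self-coupling, including zero, when $T>2\alpha$.

The five-state neuron is the average of two successive states. The work lies in summing out their difference while leaving the possibly glassy average untouched. Sum and difference variables are classical [8]. We control the difference by the Gaussian domination of Fröhlich, Simon and Spencer [9], or by a one-sided spectral criterion of the kind given by Guo, Spielman and Zhang [10]. Our two conditions parallel known criteria that exclude cycles in deterministic networks [11,12]. The last step uses the Hamilton–Jacobi method (see [13]).

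Section 2 introduces the two networks. Section 3 proves the no-cycle ansatz, and Section 4 derives the free energy. Section 5 discusses retrieval, binary neurons and the need for a hypothesis. Section 6 concludes. The appendix contains three estimates on the disorder.

## 2 The synchronous and the sequential network

The neurons take values in $\{-1,0,1\}$. The pattern entries $\xi_i^\mu$, $i\le N$, $\mu\le p$, are independent. They equal $\pm1$ with probability $a/2$ each and $0$ otherwise, where $0<a\le1$. The variables $c_{ij}=c_{ji}\in\{0,1\}$, $i<j$, have mean $c_N$ and are independent of each other and of the patterns. The couplings are

$$J_{ij}=\frac{c_{ij}}{c_N}A_{ij}\quad(i\neq j),\qquad J_{ii}=\alpha J_0,\qquad A_{ij}=\frac1{aN}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu .$$

Throughout, the gain $b\in\mathbb R$ and the temperature $T=1/\beta>0$ are fixed, and

$$c_N\to c\in[0,1],\qquad \frac{c_NN}{\ln^2N}\to\infty,\qquad \frac p{c_NN}\to\alpha>0. \tag{1}$$

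We write $\rho=\alpha c$, $\gamma=\alpha(1-c)$ and $\Lambda=\rho+2\sqrt\gamma$. The two alternative hypotheses are

$$\text{(A)}\quad \alpha J_0>\Lambda,\qquad\qquad\text{(B)}\quad T>2\Lambda .$$

Under synchronous updating all neurons independently choose their next state $s$ with probability proportional to $\exp\beta[s(J\sigma)_i-bs^2]$. In the stationary state, two successive configurations $\sigma,\tau$ follow the Gibbs measure of [1,14]

$$H(\sigma,\tau)=-\sigma\cdot J\tau+b(|\sigma|^2+|\tau|^2).$$

To reach metastable retrieval states we allow the overlap with the first pattern to be pinned, using

$$U(\sigma)=LN\,(m(\sigma)-m_0)^2,\qquad m(\sigma)=\frac{\xi^1\cdot\sigma}{aN}.$$

The constants $L\ge0$ and $m_0$ are arbitrary, and $L=0$ gives the network itself. With $\mathbb E$ the disorder average, the free energy at size $N$ is

$$f_{\rm syn}=-\frac TN\,\mathbb E\ln\sum_{\sigma,\tau}e^{-\beta[H(\sigma,\tau)+U(\sigma)+U(\tau)]}. \tag{2}$$

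The sequential network has states $S_i\in\{-1,-\frac12,0,\frac12,1\}$ and Hamiltonian

$$H_\kappa(S)=-\sum_{i<j}J_{ij}S_iS_j+\sum_i\Big[\big(b-\tfrac12\alpha J_0\big)S_i^2-\tfrac T2\ln\omega_\kappa(S_i)\Big].$$

The weights are sums over pairs of three-state values,

$$\omega_\kappa(s)=\sum_{s_1+s_2=2s}e^{-\beta(\kappa+2b)(s_1-s_2)^2/4}. \tag{3}$$

Explicitly, $\omega_\kappa(\pm1)=1$, $\omega_\kappa(\pm\frac12)=2e^{-\beta(\kappa+2b)/4}$ and $\omega_\kappa(0)=1+2e^{-\beta(\kappa+2b)}$. Sequential heat-bath updating at temperature $T/2$ leads to the free energy

$$f_5(\kappa)=-\frac T{2N}\,\mathbb E\ln\sum_Se^{-2\beta[H_\kappa(S)+U(S)]}.$$

We connect the two networks through $S=(\sigma+\tau)/2$ and $D=(\sigma-\tau)/2$. For a symmetric matrix $M$ put

$$H_{t,k}=-S\cdot MS+D\cdot(tM+k)D+2b(|S|^2+|D|^2)+2U(S)+2LN\,m(D)^2. \tag{4}$$

Let $Z_{t,k}$ and $\langle\cdot\rangle$ be its partition function and Gibbs average at inverse temperature $\beta$. For $M=J$ and $(t,k)=(1,0)$ this is the system (2).

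Symmetric dilution acts like added Gaussian noise [15], so we also use

$$\tilde J=A+(\alpha J_0-\rho)I+\sqrt\gamma\,G .$$

Here $G$ is an independent GOE matrix with $\mathbb EG_{ij}^2=(1+\delta_{ij})/N$.

Below, $C$ denotes constants independent of $N$. "With high probability" means with probability tending to one over the disorder.

## 3 Absence of coherent two-cycles

**Theorem 1.** *Assume (1), and (A) or (B). With high probability the Gibbs measure of (2) satisfies, for all $\eta,\zeta\in\mathbb R^N$,*

$$\Big\langle\Big(\sum_i\big[\eta_i(\sigma_i-\tau_i)+\zeta_i(\sigma_i^2-\tau_i^2)\big]\Big)^4\Big\rangle\le C\,(|\eta|^2+|\zeta|^2)^2. \tag{5}$$

Thus $\sigma$ and $\tau$ have the same activity and the same overlap with any given pattern, up to $O(N^{-1/2})$. The four overlaps between two independent replicas $(\sigma,\tau)$ and $(\sigma',\tau')$ agree to the same order. This is the no-cycle ansatz of [1]. Individual neurons may still change state at every step, but they do not do so coherently.

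We need two lemmas. Neither is new in substance, and we prove them in the form required. The first is Gaussian domination [9].

**Lemma 1.** *Let a probability measure on a finite set of pairs be proportional to $\mathcal K(\sigma,\tau)e^{-|\Delta|^2/2}$, where $\mathcal K$ is a positive semidefinite kernel and $\Delta=\Phi(\sigma)-\Phi(\tau)$ for a vector-valued map $\Phi$. Then $\langle e^{h\cdot\Delta}\rangle\le e^{|h|^2/2}$ for all $h$. In particular $\langle\Delta\Delta^{\mathsf T}\rangle\preceq I$.*

*Proof.* With $g$ a standard Gaussian vector,

$$\sum_{\sigma,\tau}\mathcal K\,e^{-|\Delta-h|^2/2}=\mathbb E_g\Big[e^{-ig\cdot h}\sum_{\sigma,\tau}\mathcal K(\sigma,\tau)\,e^{ig\cdot\Phi(\sigma)}e^{-ig\cdot\Phi(\tau)}\Big].$$

The inner sum is nonnegative, so the left side is largest at $h=0$. This is the first claim. The second follows by expanding in $h$. ∎

The second lemma is a one-sided criterion as in [10]. We use the Bochner method of [16].

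**Lemma 2.** *Let $\nu(\varepsilon)\propto\exp\sum_{i<j}K_{ij}\varepsilon_i\varepsilon_j$ on $\{\pm1\}^N$, with $K$ symmetric and $K_{ii}=0$. Suppose that the matrix $\Theta_{ij}=\tanh K_{ij}$ has largest eigenvalue $\lambda<1$. Then $\nu[(\eta\cdot\varepsilon)^4]\le17|\eta|^4/(1-\lambda)^2$.*

*Proof.* Let $\partial_if$ be half the difference between the values of $f$ at $\varepsilon_i=1$ and $\varepsilon_i=-1$. Put

$$r_i=e^{-\varepsilon_i(K\varepsilon)_i},\qquad y_i=r_i\,\partial_if,\qquad \mathcal Lf=\sum_i\varepsilon_iy_i .$$

Since $\nu r_i$ does not depend on $\varepsilon_i$, we have $\nu[g\mathcal Lf]=\sum_i\nu[r_i\,\partial_ig\,\partial_if]$. So $\mathcal L$ is self-adjoint and nonnegative, and its kernel consists of the constants. Given the other spins, $r_i$ has mean at most $1$ and $r_i^2$ has mean $1$. Hence

$$\nu[f\mathcal Lf]\le\nu|\partial f|^2=\nu|y|^2.$$

For $i\ne j$ the positive weight $\nu r_ir_j(1+\Theta_{ij}\varepsilon_i\varepsilon_j)$ depends on neither $\varepsilon_i$ nor $\varepsilon_j$. Moreover,

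$$\sum_{\varepsilon_i,\varepsilon_j}\varepsilon_i\varepsilon_j\,\partial_if\,\partial_jf=4(\partial_i\partial_jf)^2\ge0.$$

Therefore $\nu[\varepsilon_i\varepsilon_jy_iy_j]\ge-\Theta_{ij}\nu[y_iy_j]$, and

$$\nu[(\mathcal Lf)^2]\ge\nu[y\cdot(I-\Theta)y]\ge(1-\lambda)\,\nu[f\mathcal Lf].$$

Every nonzero eigenvalue of $\mathcal L$ is thus at least $1-\lambda$, so that $\operatorname{Var}f\le\nu|\partial f|^2/(1-\lambda)$.

Apply this to $Y=\eta\cdot\varepsilon$, which has mean zero, and then to $Y^2$. Since $\partial_i(Y^2)=2\eta_i(Y-\eta_i\varepsilon_i)$ and $\lambda\ge0$, the claim follows. ∎

In case (A) put $d=(\alpha J_0-\Lambda)/3$ and $k_-=-d$. In case (B) put $k_-=-\infty$. If both hold, either choice will do. Define also

$$w=\frac{2\beta}N|D|^2,\qquad x_*=\min\{2\beta,\gamma^{-1/2}\},$$

with $\gamma^{-1/2}=\infty$ when $c=1$. Theorem 1 is a special case of the following statement.

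**Proposition 1.** *Fix $t\in[0,1]$ and $k>k_-$, and let $M$ be $J$ or $\tilde J$. With high probability, (5) holds for $H_{t,k}$. For $M=\tilde J$, moreover, $\limsup_N\mathbb E\langle w\rangle\le x_*$.*

*Proof in case (A).* We can write

$$H_{t,k}=V(\sigma)+V(\tau)+D\cdot BD,$$

where $V(\sigma)=-\frac12\sigma\cdot M\sigma+b|\sigma|^2+U(\sigma)$ and $B=(1+t)M+k$. By Lemma A1, with high probability $M\succeq2dI$, and hence $B\succeq dI$.

The Gaussian kernel $e^{-\beta d(s-s')^2/4}$ is strictly positive definite on the neuron states. For small $\delta>0$ the same is therefore true of

$$\mathcal K_0(s,s')=\exp\Big(-\tfrac{\beta d}4(s-s')^2+\tfrac\delta2\big[(s-s')^2+(s^2-s'^2)^2\big]\Big).$$

The Gibbs weight has the form required in Lemma 1, with $\Phi(\sigma)=\sqrt\delta\,(\sigma_i,\sigma_i^2)_{i\le N}$ and

$$\mathcal K=e^{-\beta V(\sigma)-\beta V(\tau)}\,e^{-\beta D\cdot(B-d)D}\prod_i\mathcal K_0(\sigma_i,\tau_i).$$

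This kernel is a pointwise product of positive semidefinite kernels, so it is positive semidefinite. The sub-Gaussian bound of Lemma 1 gives (5).

A second application, with $\Phi(\sigma)=(\beta B/2)^{1/2}\sigma$, gives $\langle w\rangle\le N^{-1}\operatorname{Tr}B^{-1}$. For $M=\tilde J$ we have $B\succeq\tilde J-d\succeq2d+\sqrt\gamma(2+G)$. Now $\|G\|\to2$, and $(2+\lambda)^{-1}$ has mean $1$ under the semicircle law. Hence $\langle w\rangle\le\gamma^{-1/2}+o(1)$ with high probability. Since always $w\le2\beta$, the last claim follows.

*Proof in case (B).* Condition on all $S_i$ and $|D_i|$, and write $D_i=|D_i|\varepsilon_i$, with an independent uniform sign where $D_i=0$. The signs form the Ising model of Lemma 2 with

$$K_{ij}=-2\beta|D_i||D_j|\Big(tM_{ij}+\frac{2L}{a^2N}\xi_i^1\xi_j^1\Big),\qquad i\neq j .$$

The last term comes from a positive semidefinite matrix with entries $O(1/N)$. So Lemma A1 gives $\lambda_{\max}(K)\le2\beta\Lambda+o(1)$. It also gives

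$$\|\Theta-K\|\le\max_i\sum_j|K_{ij}|^3=o(1),$$

because the entries tend to zero uniformly and $\sum_jM_{ij}^2\le\|M\|^2$. Both estimates are uniform in the conditioning, and $2\beta\Lambda<1$.

The observable in (5) equals $\sum_i(2\eta_i+4\zeta_iS_i)|D_i|\varepsilon_i$, so Lemma 2 yields (5). Finally, (B) implies $x_*=2\beta\ge w$. ∎

## 4 The free energy

Define

$$\kappa(x)=\alpha\Big[J_0-(1-c)x-\frac{cx}{1+x}\Big],\qquad \Gamma(x)=\alpha\Big[\frac{1-c}2x^2+c\ln(1+x)-\frac{cx}{1+x}\Big].$$

These functions satisfy $\Gamma'(x)=-x\kappa'(x)$.

**Theorem 2.** *Assume (1), and $\alpha J_0\ge\Lambda$ or $T>2\Lambda$. For all $a,b,L,m_0$, as $N\to\infty$,*

$$f_{\rm syn}=\min_{0\le x\le x_*}\Big\{2f_5(\kappa(x))+\frac T2\,\Gamma(x)\Big\}+o(1). \tag{6}$$

Both sides are Lipschitz in $J_0$, uniformly in $N$, so we may assume (A) or (B). In this section we take $M=\tilde J$ and set

$$F_N(t,k)=-\frac2N\,\mathbb E\ln Z_{t,k}.$$

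We first identify the end points. At $t=0$, drop the term $2LN\,m(D)^2$ from (4). The signs of the $D_i$ are then conditionally independent and uniform, so the dropped term has mean at most $2L/a^2$. It is nonnegative, so by Jensen's inequality it affects $\ln Z_{0,k}$ only by $O(1)$. The sum over $D$ at fixed $S$ now produces the weights (3). With Lemma A2 we obtain, uniformly in $k$,

$$F_N(1,0)=2\beta f_{\rm syn}+o(1),\qquad F_N(0,k)=4\beta f_5(k)+o(1). \tag{7}$$

The functions $F_N$ are concave on $\mathbb R^2$, with

$$\partial_kF_N=\mathbb E\langle w\rangle,\qquad \partial_tF_N=\frac{2\beta}N\,\mathbb E\langle D\cdot\tilde JD\rangle .$$

We show that the second of these is determined by the first, whatever the state of $S$. Put $X_{i\mu}=\xi_i^\mu/\sqrt a$ and

$$u_\mu=N^{-1/2}\sum_iX_{i\mu}S_i,\qquad z_\mu=N^{-1/2}\sum_iX_{i\mu}D_i,\qquad v=\frac{2\beta}N\sum_{\mu\ge2}z_\mu^2 .$$

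Then $\sum_\mu u_\mu^2=S\cdot AS$ and $\sum_\mu z_\mu^2=D\cdot AD$, and both are at most $N\|A\|$.

**Lemma 3.** *For fixed $t\in[0,1]$ and $k>k_-$,*

$$\partial_tF_N=\mathbb E\big\langle(\alpha J_0-\rho)w+v-\gamma tw^2\big\rangle+o(1), \tag{8}$$

$$\mathbb E\langle v(1+tw)\rangle=\rho\,\mathbb E\langle w\rangle+o(1). \tag{9}$$

*Proof.* Primes denote a second replica. The overlaps $D\cdot S/N$, $D\cdot S'/N$ and $D\cdot D'/N$ are bounded by $1$. Since $4S_iD_i=\sigma_i^2-\tau_i^2$, Proposition 1 shows that all three tend to zero in $L^2(\mathbb E\langle\cdot\rangle)$.

On the event where (5) holds, $\langle z_\mu^4\rangle\le C$ for every $\mu$, so $z_*=\max_\mu|z_\mu|$ satisfies $\langle z_*^4\rangle\le CN$. Also $z_*\le\sqrt{N/a}$ always. Hence

$$\mathbb E\langle z_*^2\rangle=o(N). \tag{10}$$

Gaussian integration by parts gives

$$\mathbb E\langle D\cdot GD\rangle=\frac{2\beta\sqrt\gamma}N\,\mathbb E\big\langle(D\cdot S)^2-t|D|^4-(D\cdot S')^2+t(D\cdot D')^2\big\rangle .$$

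Only the second term contributes at order $N$. By (10) the contribution of $z_1^2$ to $D\cdot AD$ is negligible. This proves (8).

For (9), let $u,z$ denote the vectors with components $\mu\ge2$. Then

$$\mathbb E\langle|z|^2\rangle=N^{-1/2}\sum_{i,\,\mu\ge2}\mathbb E[X_{i\mu}\varphi_{i\mu}],\qquad\varphi_{i\mu}=\langle D_iz_\mu\rangle .$$

Regard $\varphi=\varphi_{i\mu}$ as a function of $X=X_{i\mu}\in[-a^{-1/2},a^{-1/2}]$. Since $X$ is centred with variance one, Taylor's formula gives

$$|\mathbb E_X[X\varphi]-\mathbb E_X[\partial_X\varphi]|\le C\sup|\partial_X^2\varphi|.$$

The $X$-derivative of $-\beta H_{t,k}$ is $\ell=2\beta N^{-1/2}(S_iu_\mu-tD_iz_\mu)$. With semicolons denoting cumulants,

$$\partial_X\varphi=N^{-1/2}\langle D_i^2\rangle+\langle D_iz_\mu;\ell\rangle,$$

$$\partial_X^2\varphi=2N^{-1/2}\langle D_i^2;\ell\rangle+\langle D_iz_\mu;\partial_X\ell\rangle+\langle D_iz_\mu;\ell;\ell\rangle .$$

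Here $|\partial_X\ell|\le C/N$. Varying $X$ changes $u_\mu$ and $z_\mu$ by $O(N^{-1/2})$. It therefore changes the Hamiltonian by $O(1)$, and the Gibbs probabilities by bounded factors. So, in terms of the actual disorder,

$$\sup|\partial_X^2\varphi|\le\frac CN\big\langle(1+z_*)(1+u_\mu^2+z_\mu^2+u_\mu'^2+z_\mu'^2)\big\rangle .$$

After summation over $i$ and $\mu$, the total error is at most $C\sqrt N\,\mathbb E[(1+\|A\|)\langle1+z_*\rangle]$. This is $o(N)$ by (10) and $\mathbb E\|A\|^2\le C$. Thus

$$\begin{aligned}\mathbb E\langle|z|^2\rangle={}&\frac{p-1}N\,\mathbb E\langle|D|^2\rangle-t\,\mathbb E\langle w|z|^2\rangle\\&+\frac{2\beta}N\,\mathbb E\big\langle(D\cdot S)(z\cdot u)-(D\cdot S')(z\cdot u')+t(D\cdot D')(z\cdot z')\big\rangle+o(N).\end{aligned}$$

The products $z\cdot u$, $z\cdot u'$ and $z\cdot z'$ are bounded by $N\|A\|$, so the second line is $o(N)$ by Cauchy–Schwarz. Multiplying by $2\beta/N$ and using $p/N\to\rho$ gives (9). ∎

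The $F_N$ are uniformly Lipschitz and bounded at the origin. It therefore suffices to prove (6) along subsequences on which $F_N$ converges locally uniformly to a concave function $F$.

**Lemma 4.** *Let $t\in[0,1]$ and $k>k_-$. The one-sided derivatives of $F(t,\cdot)$ at $k$ lie in $[0,x_*]$. If both equal $x$, then $(x\kappa(tx),x)$ is a supergradient of $F$ at $(t,k)$.*

*Proof.* The first claim follows from Proposition 1 by integrating $\partial_kF_N=\mathbb E\langle w\rangle$ in $k$.

For the second, note that $\langle e^{sNw/2}\rangle=Z_{t,k-s}/Z_{t,k}$. By Lemma A3, in probability,

$$\frac2N\ln\langle e^{sNw/2}\rangle\to F(t,k)-F(t,k-s)=sx+o(s).$$

The exponential Chebyshev inequality, with small $s$ of either sign, gives $\mathbb E\langle(w-x)^2\rangle\to0$. Since $v\le2\beta\|A\|$, equation (9) yields $\mathbb E\langle v\rangle\to\rho x/(1+tx)$. Then (8) gives $\partial_tF_N\to x\kappa(tx)$. A limit of gradients of the concave functions $F_N$ is a supergradient of $F$. ∎

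*Proof of Theorem 2.* Fix $k_1>k_-$. For $t\in[0,1]$ and $x\in[0,x_*]$ put

$$k(t,x)=k_1+\kappa(x)-t\kappa(tx),$$

$$\Xi(t,x)=F\big(t,k(t,x)\big)+\Gamma(x)-\Gamma(tx),\qquad\Psi(t)=\min_{0\le x\le x_*}\Xi(t,x).$$

We show that the Lipschitz function $\Psi$ is constant.

First, $k(t,x)>k_-$. Only case (A) needs an argument. For $0\le y\le x_*$,

$$(y\kappa(y))'=\alpha J_0-\rho-2\gamma y+\rho(1+y)^{-2}\ge\alpha J_0-\Lambda>0 .$$

So $k(t,x)$ decreases in $t$, and $k(1,x)=k_1$.

Next fix $t<1$ and a minimiser $x$. We have

$$\partial_xk=-\gamma(1-t^2)-\rho\Big[\frac1{(1+x)^2}-\frac{t^2}{(1+tx)^2}\Big]<0,$$

and $\partial_x[\Gamma(x)-\Gamma(tx)]=-x\,\partial_xk$. Let $w_-\ge w_+$ be the left and right derivatives of $F(t,\cdot)$ at $k(t,x)$. The right and left $x$-derivatives of $\Xi$ are then $(w_--x)\,\partial_xk$ and $(w_+-x)\,\partial_xk$.

Minimality gives $w_-\le x$ if $x<x_*$, and $w_+\ge x$ if $x>0$. At the end points the missing inequality comes from Lemma 4. Hence $w_-=w_+=x$.

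Lemma 4 now supplies a supergradient, so that for small $s$ of either sign

$$\begin{aligned}\Psi(t+s)-\Psi(t)&\le\Xi(t+s,x)-\Xi(t,x)\\&\le s\big[x\kappa(tx)+x\,\partial_tk-x\Gamma'(tx)\big]+O(s^2).\end{aligned}$$

The bracket vanishes, because $\partial_tk=-\kappa(tx)-tx\kappa'(tx)$ and $\Gamma'(y)=-y\kappa'(y)$. So $\Psi'=0$ wherever it exists in $(0,1)$, and $\Psi(1)=\Psi(0)$. Explicitly,

$$F(1,k_1)=\min_{0\le x\le x_*}\big\{F(0,k_1+\kappa(x))+\Gamma(x)\big\}. \tag{11}$$

Taking $k_1=0$ and using (7) proves (6). ∎

The argument does not require $F$ to be smooth, so it allows for first-order transitions.

## 5 Retrieval properties

Assume (A) or (B). By equicontinuity we can pass to a subsequence along which $f_5$ converges for all $\kappa,L,m_0$. By Theorem 2, $f_{\rm syn}$ converges as well. Limits in $N$ in the two corollaries refer to such a subsequence.

We first identify the variational parameter.

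**Corollary 1.** *If the limit of the problem (6) has a unique minimiser $x$, then $\frac\beta{2N}\mathbb E\langle|\sigma-\tau|^2\rangle\to x$.*

*Proof.* We showed above that at any minimiser $x$ of (11), $F(0,\cdot)$ has derivative $x$ at $k_1+\kappa(x)$. By (11), $x$ is then a supergradient of $F(1,\cdot)$ at $k_1$. As $k_1\to0$ from either side, these minimisers tend to the unique one. So $F(1,\cdot)$ is differentiable at $0$, with derivative $x$. Lemma A2 and concavity give $\mathbb E\langle w\rangle\to x$ for the couplings $J$. ∎

In the notation of [1] this says $x=\beta(q_0-r)=\chi-\chi_r$. Subtracting the equations for the conjugate susceptibilities in [1] gives $\alpha(\hat\chi_r-\hat\chi)=\kappa(\chi-\chi_r)$, which is the coefficient that the couplings contribute to $D^2$ in the effective Hamiltonian there. Under (A) or (B), this part of the replica-symmetric theory is therefore exact. All corrections from replica symmetry breaking are contained in $f_5$.

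Next we turn to retrieval. For $|m_0|<1$, let $\bar f_{\rm syn}(m_0)$ and $\bar f_5(\kappa;m_0)$ be obtained by taking $N\to\infty$ and then $L\to\infty$. These are the free energies at prescribed overlap. We call a local minimum at $m_0\ne0$ a retrieval state.

**Corollary 2.** *Identity (6) holds for $\bar f_{\rm syn}$ and $\bar f_5$. Every retrieval state of the synchronous network is a retrieval state, with the same overlap, of the sequential five-state network with $\kappa=\kappa(x)$, where $x$ is any minimiser at that overlap.*

*Proof.* The function $f_5$ is increasing in $L$ and uniformly Lipschitz in $\kappa$, so the limit $L\to\infty$ commutes with the minimum. If $m_0$ is a local minimum of $\bar f_{\rm syn}$, then for $m$ near $m_0$

$$2\bar f_5(\kappa(x);m)+\tfrac T2\Gamma(x)\ge\bar f_{\rm syn}(m)\ge\bar f_{\rm syn}(m_0),$$

with equality at $m=m_0$. ∎

In this range of parameters, any retrieval gained by synchronous updating or by self-coupling is thus available to a sequential five-state network at half the temperature.

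The proofs use only that the neuron states form a finite subset of $[-1,1]$. Hence $Q$ equidistant states map onto $2Q-1$ states, with the weights (3). For $Q=2$, $a=1$ and $b=0$ the new single-neuron potential is quadratic. Let $f_3(T,b)$ be the free energy of the sequential three-state network [17], with Hamiltonian $-\sum_{i<j}J_{ij}S_iS_j+b|S|^2$. Under the hypotheses of Theorem 2, the Little model satisfies

$$f_{\rm Little}=\min_{0\le x\le x_*}\Big\{2f_3\Big(\frac T2,\frac{T\ln2-\alpha J_0-\kappa(x)}2\Big)+\kappa(x)-T\ln2+\frac T2\Gamma(x)\Big\}+o(1).$$

Finally, (6) is false without some hypothesis. Take three states and $c=b=L=0$. By Lemma A2 we may work with $\tilde J$.

Let $\sigma$ be the sign vector of the lowest eigenvector of $G$ (cf. [18]). This eigenvector is uniform on the sphere, so it carries a fraction $2/\pi+o(1)$ of $|\sigma|^2$. By rotation invariance the other eigenvectors contribute $O(1)$ to $\mathbb E[\sigma\cdot G\sigma]$. Hence $\mathbb E[\sigma\cdot G\sigma]/N\to-4/\pi$, while $\mathbb E[\sigma\cdot A\sigma]=p=o(N)$. The pair $(\sigma,-\sigma)$ gives

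$$f_{\rm syn}\le\alpha J_0-\tfrac4\pi\sqrt\alpha+o(1).$$

On the other hand, for sufficiently negative $J_0$ we have $\tilde J\preceq0$ with high probability. Since $\kappa(x)\ge\alpha J_0-\sqrt\alpha$ and $\Gamma\ge0$, the right side of (6) is at least

$$\alpha J_0-\sqrt\alpha-T\ln9-o(1).$$

The two bounds are incompatible for $T<\sqrt\alpha/10$. At $c=0$ condition (B) reads $T>4\sqrt\alpha$. It is thus optimal up to a constant factor among temperature thresholds that do not involve $J_0$.

## 6 Concluding remarks

When the self-coupling or half the temperature exceeds $\Lambda$, the synchronous three-state network has no coherent two-cycles in equilibrium. Its thermodynamics then reduces to that of a sequential five-state network at half the temperature. Equation (6) takes the place of the low-loading relation $f_{\rm syn}=2f_{\rm seq}$, for discrete patterns and for every dilution allowed by (1).

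The results concern statics only, and they do not evaluate $f_5$. The identity is not established when $\alpha J_0<\Lambda$ and $T\le2\Lambda$, which includes the low-temperature network without self-coupling. Section 5 shows that it fails in part of that region. The exact boundary of its validity remains open.

## Appendix

The following estimates require only (1).

**Lemma A1.** *We have $\mathbb E\|A\|^2\le C$. Let $M$ be $J$ or $\tilde J$, and let $M^\circ$ be its off-diagonal part. With high probability,*

$$\|M\|\le C,\qquad\max_{i,j}|M_{ij}-\alpha J_0\delta_{ij}|=o(1),\qquad\lambda_{\min}(M^\circ)\ge-\Lambda-o(1).$$

*Proof.* The bounded, centred, independent entries of $X$ give $\|X\|\le C(\sqrt N+\sqrt p+s)$ with probability at least $1-2e^{-s^2}$ [19]. This controls $A=XX^{\mathsf T}/N$. By Hoeffding's inequality, with high probability

$$\max_{i,j}\Big|A_{ij}-\frac pN\delta_{ij}\Big|\le\frac{C\sqrt{p\ln N}}N.$$

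As $A\succeq0$, we get $\lambda_{\min}(A^\circ)\ge-\rho-o(1)$. Together with $\|G\|\to2$ and $\max|G_{ij}|\to0$, this settles the case $M=\tilde J$.

Given row $i$ of $X$, the variables $NA_{ij}/\sqrt p$, $j\neq i$, are independent, centred and uniformly sub-Gaussian, with variance $NA_{ii}/p=1+o(1)$. Bernstein's inequality and a union bound give $\sum_{j\ne i}A_{ij}^2=(1+o(1))p/N$ for all $i$.

Now condition on the patterns. The matrix $W=J^\circ-A^\circ$ has independent centred entries above the diagonal, with variances

$$v_{ij}=\frac{1-c_N}{c_N}A_{ij}^2 .$$

So $\bar v=\max_i\sum_{j\ne i}v_{ij}\to\gamma$. The entries are bounded by $R=C\sqrt{\ln N/(c_NN)}$, which is $o(1/\sqrt{\ln N})$ by (1). For such a matrix and $0<\epsilon\le\frac12$, it is known [20, Section 4] that

$$\Pr\big(\|W\|\ge2(1+\epsilon)\sqrt{\bar v}+s\big)\le N\exp\big(-s^2/(C_\epsilon R^2)\big).$$

Hence $\|W\|\le2\sqrt\gamma+o(1)$, which settles the case $M=J$. ∎

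**Lemma A2.** *Replacing $J$ by $\tilde J$ changes $\mathbb E\ln Z_{t,k}$ by $o(N)$, uniformly in $t\in[0,1]$ and $k$.*

*Proof.* Changing the diagonal costs at most $C\sum_i\mathbb E|\tilde J_{ii}-\alpha J_0|=o(N)$.

For $i<j$, the coefficient of $M_{ij}$ in $-\beta H_{t,k}$ is $2\beta\psi_{ij}$, where $\psi_{ij}=S_iS_j-tD_iD_j$ is bounded. So the third derivative of $\ln Z_{t,k}$ in $M_{ij}$ is bounded. Given the patterns, replace the $W_{ij}$ one at a time by centred Gaussians of variance $v_{ij}$ (cf. [21]). By Taylor's formula the total cost is at most

$$C\sum_{i<j}\mathbb E|W_{ij}|^3\le CN(c_NN)^{-1/2}=o(N).$$

Next interpolate the variances linearly from $v_{ij}$ to $\gamma/N$. The derivative of $\mathbb E\ln Z_{t,k}$ along this path is

$$2\beta^2\,\mathbb E\sum_{i<j}\Big(\frac\gamma N-v_{ij}\Big)\langle\psi_{ij}^2-\psi_{ij}\psi_{ij}'\rangle .$$

The expression inside the Gibbs average is a bounded combination of products $y_iy_j$ with $y\in[-1,1]^N$. It therefore suffices to show that the off-diagonal matrix $(v_{ij}-\gamma/N)$ has expected norm $o(1)$.

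Write $v_{ij}=\gamma_N(1+E_{ij})/N$, where $\gamma_N\to\gamma$, $E_{ij}=N^2A_{ij}^2/p-1$ and $E_{ii}=0$. The $E_{ij}$ have bounded moments, so

$$\mathbb E\|E\|^4\le\mathbb E\operatorname{Tr}E^4=N^4\,\mathbb E[E_{12}E_{23}E_{34}E_{41}]+O(N^3).$$

As $p\to\infty$, the vector $N(A_{12},A_{23},A_{34},A_{41})/\sqrt p$ converges, with all moments, to four independent standard Gaussians. The last expectation thus tends to zero, and $\mathbb E\|E\|=o(N)$. ∎

**Lemma A3.** *For $M=\tilde J$ and fixed $t,k$, we have $\operatorname{Var}\ln Z_{t,k}\le CN$.*

*Proof.* We use the Efron–Stein inequality

$$\operatorname{Var}\ln Z\le\sum\mathbb E(\ln Z-\ln\hat Z)_+^2,$$

where a hat indicates that one entry of $G$ or one row of $X$ has been resampled. The entries of $G$ contribute at most $C\sum_{i\le j}\mathbb EG_{ij}^2\le CN$.

For row $X_i$, Jensen's inequality gives $\ln Z-\ln\hat Z\le\beta\langle\hat H-H\rangle$. With $Y_i=\hat X_i-X_i$, and $u,z$ now including all $p$ components,

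$$|\hat H-H|\le C\big(1+N^{-1/2}|Y_i\cdot u|+N^{-1/2}|Y_i\cdot z|\big).$$

We have $N^{-1}\sum_i(X_i\cdot u)^2\le\|A\||u|^2\le N\|A\|^2$. The average of $N^{-1}\sum_i(\hat X_i\cdot u)^2$ over the new rows is $|u|^2\le N\|A\|$. The same bounds hold for $z$. So the rows also contribute at most $CN$. ∎
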